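# Confidence Ceilings for Probabilistic Tubes under Time-Varying Contraction Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma, Yu and Chen enclose a stochastic trajectory in a tube of radius $O(\sqrt{\log(1/\delta)})$ by means of a time-varying, state-independent contraction metric. We study how narrow their tube around an equilibrium can be when the feedback, the metric and the rate are all optimized, and contraction is required only inside the tube. For a class of planar systems, we find the exact confidence level at which the certified width ceases to be bounded in the horizon $T$. For the hovering PVTOL aircraft in body-frame coordinates, we prove that such a ceiling exists. Above it, the best certified lateral width has order $T^{5/4}$ with time-varying metrics and $T^{5/2}$ with constant metrics. For sufficiently small noise, one static feedback keeps the same aircraft within $O(\log^2(T/\delta))$ of its hover position. This order is optimal for bounded thrust and worst-case admissible noise on long horizons.

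## I. Introduction

Safe planning under noise often proceeds by enclosing the stochastic trajectory in a tube and enlarging the obstacles accordingly. Contraction theory supplies such tubes. The moment bounds of [2] were sharpened to sub-Gaussian bounds in [3], [4]. Liu, Ma, Yu and Chen [1] extended these to time-varying metrics and applied them to a planar vertical take-off and landing (PVTOL) aircraft.

For a given metric and rate, the dependence on $\delta$ in [1] is tight. In a design problem, however, the metric and the rate must be valid throughout the tube they produce. Higher confidence widens the tube, and a wider tube contains more Jacobians. Contraction metrics for the PVTOL are customarily computed on a restricted range of states [7], [8]. Ma et al. [5, Remark 1] observe that tubes tend to expand for underactuated systems, and experiments in [6] favor time-varying stochastic certificates over constant ones. We know of no earlier lower bound for the tubes of [1] that holds over all feedbacks and all time-varying metrics.

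In this paper, we prove such bounds around an equilibrium and match them by constructions. Noise and confidence enter through one parameter $\nu$, of order $\sigma^2(n+\log(1/\delta))$. For a class of planar systems we compute its critical value exactly (Theorem 1). For the hovering PVTOL, the critical value is positive and less than $0.275g$, where $g$ is the gravitational acceleration. Above it, the optimal lateral widths are as follows (Theorems 2 and 3).

| Tube | Order as $T\to\infty$ |
|---|---|
| Certified by a constant metric | $T^{5/2}$ |
| Certified by a time-varying metric | $T^{5/4}$ |
| Actual, with thrust at most $3g/2$ and small worst-case noise | $\log^2(T/\delta)$ |

Time variation of the metric thus halves the growth exponent, and it can do no more. Sharpening the concentration inequality under the same assumptions does not remove the ceiling.

*Notations.* For a positive definite matrix $S$, $\lambda(S)$ is its least eigenvalue and $\mathcal E(S)=\{x:x^\top S^{-1}x\le1\}$. Matrix entries and basis vectors are indexed by state names, as in $S_{y\phi}$ and $e_y$. The Lebesgue measure of a set of times is $|\cdot|$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

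## II. Problem Formulation and Preliminaries

Consider the controlled system
$$
dX_t=(f(X_t)+Bu_t)\,dt+\Sigma_t(X_t)\,dW_t,\qquad \Sigma_t\Sigma_t^\top\preceq\sigma^2I, \tag{1}
$$
on $\mathbb R^n$, with $n\ge 2$ and $f\in C^1$. The columns of $B$ are distinct coordinate vectors, and the remaining coordinates are called *unactuated*. The nominal trajectory is the origin, with $f(0)+B\bar u=0$. A *feedback* is a map $u_t(x)$ that is $C^1$ in $x$ and satisfies $u_t(0)=\bar u$. Its size and gain are unrestricted. We write $J_t(x)$ for the closed-loop Jacobian.

The contraction condition of [1] is
$$
J_t(x)^\top M_t+M_tJ_t(x)+\dot M_t\preceq2c_tM_t, \tag{2}
$$
where we take $M_t\succ0$ Lipschitz and $c_t$ bounded and measurable. Let $\overline m_t=\|M_t\|$, $\psi_t=\int_0^tc_\tau d\tau$, and
$$
\nu=\sigma^2\big(\varepsilon_1n+\varepsilon_2\log(1/\delta)\big),
$$
where $\varepsilon_1\ge1$ and $\varepsilon_2\ge2$ are the constants of [1]. The single-time and trajectory-level bounds on $\|X_t\|_{M_t}$ in [1, Theorems 1 and 2] are $r_t$ and $\bar r_t$, where
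$$
r_t^2=\nu e^{2\psi_t}\int_0^t\overline m_\tau e^{-2\psi_\tau}d\tau,\qquad
\bar r_t^2=\nu e^{2\psi_t}\int_0^T\overline m_\tau e^{-2\psi_\tau}d\tau. \tag{3}
$$
The radius in [1, Theorem 3] is at least $r_t$ with $\delta$ replaced by $\delta\Delta t/(2T)$.

Condition (2) is assumed globally in [1]. We require it only on the ellipsoid of radius $r_t$, which makes our lower bounds stronger.

**Definition 1 (Certificate).** A *$\nu$-certificate* is a feedback together with a locally absolutely continuous path $S_t\succ0$, $t\in(0,T]$, such that for almost every $t$,
$$
\dot S_t\succeq J_t(x)S_t+S_tJ_t(x)^\top+\mu_tS_t\quad\forall x\in\mathcal E(S_t),\qquad \mu_t:=\frac{\nu}{\lambda(S_t)}. \tag{4}
$$
It has *fixed shape* if all $S_t$ are multiples of one matrix.

Inequalities of this type are familiar from invariant ellipsoids and funnels [10], [11]. The next lemma relates (4) to (3).

**Lemma 1.**

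1. If (2) holds whenever $\|x\|_{M_t}\le r_t$, then $S_t=r_t^2M_t^{-1}$ is a $\nu$-certificate.
2. Let $\bar S_t$ be a $0$-certificate with $\theta_t:=\int_0^t\nu/\lambda(\bar S_\tau)\,d\tau\le1$ on $[0,T]$. Then $\theta_t\bar S_t$ is a $\nu$-certificate, and $\frac12(1+\theta_t)\bar S_t$ is a $(\nu/2)$-certificate with $\int_0^T\mu_tdt\le\log2$.
3. If (2) holds whenever $\|x\|_{M_t}\le\bar r_t$, then $\bar S_t=\bar r_t^2M_t^{-1}$ is as in part 2.

*Proof.* Multiplying (2) on both sides by $M^{-1}$ gives
$$\tfrac d{dt}M^{-1}\succeq JM^{-1}+M^{-1}J^\top-2cM^{-1}.$$
Part 1 follows from $\frac d{dt}r^2=2cr^2+\nu\overline m$ and $\lambda(S)=r^2/\overline m$. Part 3 follows from $\frac d{dt}\bar r^2=2c\bar r^2$ and (3), which gives $\theta_T=1$. For part 2, both rescaled ellipsoids lie in $\mathcal E(\bar S_t)$. The product rule gives (4) with $\mu=\dot\theta/\theta$ and $\mu=\dot\theta/(1+\theta)$, respectively. ∎

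Conversely, the certificates we construct are realized by the formulas of [1]. For a smooth $\nu$-certificate on $[0,T]$, the choice $M=S^{-1}$, $c=-\mu/2$ gives $r_t\le1$. For a smooth $\bar S$ as in part 2, the choice $M=\bar S^{-1}$, $c=0$ gives $\bar r_t\le1$. A scalar factor in $M_t$ can be absorbed into $c_t$ without changing the ellipsoids, so fixed shape corresponds to a constant metric with an arbitrary rate.

**Problem 1.** Given a state coordinate $y$, define the *width* of a certificate as $\sup_{t\le T}\sqrt{S_{yy}(t)}$. Determine the infimum $R^{\rm tv}(\nu,T)$ of the width over all $\nu$-certificates, and the infimum $R^{\rm c}(\nu,T)$ over those of fixed shape.

The width is the clearance that the tube needs from a wall perpendicular to $e_y$. Both infima are nondecreasing in $\nu$ and $T$.

Problem 1 also constrains every other radius that is valid for all systems with the given $(M_t,c_t,\sigma)$. To see this, take a smooth orthogonal path $O_t$ and put
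$$X_t=e^{\psi_t}M_t^{-1/2}O_t^\top Z_t,\qquad dZ_t=\sigma e^{-\psi_t}O_tM_t^{1/2}dW_t,\quad Z_0=0.$$
This linear system has diffusion matrix $\sigma I$ and satisfies (2) with equality. Let the first row of $O_t$ approximate a top eigenvector of $M_t$ outside a small set of times. The variance of the first component of $Z_t$ then approaches $\sigma^2\int_0^t\overline m e^{-2\psi}$, while $\|X_t\|_{M_t}=e^{\psi_t}\|Z_t\|$. Hence every valid radius is at least $r_t$ with $\nu=\sigma^2z_\delta^2$, where $\mathbb P(|N(0,1)|>z_\delta)=\delta$.

Our constructions use the standard elimination of actuated directions, as in control contraction metrics [9].

**Lemma 2.** Let $S_t\succ0$ be $C^1$ on $[0,T]$, and let $\nu\ge0$. Suppose that the unactuated block of
$$\dot S_t-\mu_tS_t-Df(x)S_t-S_tDf(x)^\top$$
is positive definite for all $t$ and all $x\in\mathcal E(S_t)$. Then $S_t$ is a $\nu$-certificate for the feedback $\bar u-KB^\top S_t^{-1}x$ with $K$ large.

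*Proof.* The feedback adds $2KBB^\top$ to the displayed matrix. Take a Schur complement and use compactness in $(t,x)$. ∎

## III. The Exact Ceiling for Planar Systems

We begin with the drift
$$
\dot y=h(\phi),\qquad\dot\phi=u,\qquad h\in C^1,\quad h(0)=0,\quad h'(0)>0. \tag{5}
$$
Define
$$
m(a)=\max\Big\{0,\min_{|\phi|\le a}h'(\phi)\Big\},\qquad \nu_h=\frac12\sup_{a>0}a^2m(a)\in(0,\infty].
$$

**Theorem 1.** Consider (5).

1. If $\nu<\nu_h$, one constant matrix and one static linear feedback form a $\nu$-certificate for all $T$.
2. If $\nu>\nu_h$, then for all $T$,
$$\sqrt{(\nu-\nu_h)T}\le R^{\rm tv}(\nu,T)\le R^{\rm c}(\nu,T)\le\sqrt{\nu T}.$$

*Proof.* For part 1, choose $a$ with $a^2m(a)>2\nu$. Set $S_{yy}=S_{\phi\phi}=a^2$ and $S_{y\phi}=-a^2/2$. Then $\lambda(S)=a^2/2$, and the unactuated entry in Lemma 2 is $a^2h'(\phi)-2\nu>0$.

For part 2, take any certificate and write $\lambda=\lambda(S)$. Since $S-\lambda I\succeq0$,
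$$|S_{y\phi}|\le\sqrt{(S_{yy}-\lambda)(S_{\phi\phi}-\lambda)}\le\sqrt{S_{yy}S_{\phi\phi}}-\lambda .$$
Therefore $\lambda|S_{y\phi}|\le S_{yy}S_{\phi\phi}/4$.

On $\mathcal E(S)$, the coordinate $\phi$ ranges over $[-a,a]$ with $a=\sqrt{S_{\phi\phi}}$. Somewhere in this interval $h'=m(a)$. At such a point, the $yy$ entry of (4) gives
$$
\dot S_{yy}\ge\frac{\nu S_{yy}}\lambda-2m(a)|S_{y\phi}|\ge\Big(\nu-\frac{a^2m(a)}2\Big)\frac{S_{yy}}\lambda\ge\nu-\nu_h. \tag{6}
$$
Integration proves the lower bound. For the upper bound, apply Lemma 2 to $S_t=(\nu+\epsilon)(t+\epsilon)I$, for which the unactuated entry is $\epsilon$, and let $\epsilon\downarrow0$. ∎

For lane keeping by a car of speed $v_0$, we have $h=v_0\sin$ and $\nu_h=\kappa v_0$, where
$$
\kappa=\frac12\max_{0\le a\le\pi/2}a^2\cos a=0.2748\ldots
$$
Neither nonlinear feedback nor a time-varying metric raises this ceiling.

## IV. Optimal Certificates for the PVTOL

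We now consider the body-frame PVTOL model of [7], [8], on which the case study of [1] is based:
$$
\begin{aligned}
\dot y&=v\cos\phi-w\sin\phi,&\dot v&=w\omega-g\sin\phi,&\dot\phi&=\omega,\\
\dot z&=v\sin\phi+w\cos\phi,&\dot w&=-v\omega-g\cos\phi+u_1,&\dot\omega&=u_2.
\end{aligned} \tag{7}
$$
Here $(y,z)$ is the position, $(v,w)$ the body-frame velocity and $\phi\in\mathbb R$ the roll angle. The inputs are the thrust per unit mass and the angular acceleration. Hover is the origin, with $\bar u=(g,0)$. Constants in this section depend only on $\nu$ and $g$.

**Theorem 2.** Consider (7), and let $p_{\rm tv}=5/4$ and $p_{\rm c}=5/2$. There are thresholds $0<\nu_{\rm c}\le\nu_{\rm tv}\le\kappa g$ such that, for each class $*\in\{{\rm tv},{\rm c}\}$:

1. $R^*(\nu,T)$ is bounded uniformly over $\nu<\nu_*$ and $T>0$.
2. For every $\nu>\nu_*$, $R^*(\nu,T)\asymp T^{p_*}$ as $T\to\infty$.
3. For every $\nu>0$, the least lateral width of a trajectory-level tube $\{\|x\|_{M_t}\le\bar r_t\}$ on which (2) holds is $\asymp T^{p_*}$ as $T\to\infty$.

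The proof rests on a conflict over the range of roll angles in the tube. A small range makes the inflation rate $\mu_t$ large. A large range includes upside-down attitudes, at which the couplings reverse sign.

### A. Consequences of a Large Range of Angles

The unactuated rows of the Jacobian do not depend on the feedback. Written as vectors, they are
$$
\begin{aligned}
F_y&=\cos\phi\,e_v-\sin\phi\,e_w-(v\sin\phi+w\cos\phi)e_\phi,\\
F_z&=\sin\phi\,e_v+\cos\phi\,e_w+(v\cos\phi-w\sin\phi)e_\phi,\\
F_v&=\omega e_w+we_\omega-g\cos\phi\,e_\phi,\qquad F_\phi=e_\omega.
\end{aligned} \tag{8}
$$
Fix a certificate and abbreviate
$$Y=S_{yy},\quad V=S_{vv},\quad A=S_{\phi\phi},\quad\lambda=\lambda(S),\quad D=\dot S-\mu S.$$
By (4), the matrix
$$Q_{ij}=D_{ij}-F_i^\top Se_j-F_j^\top Se_i,\qquad i,j\in\{y,v,\phi\},$$
is positive semidefinite on $\mathcal E(S)$. Its entry $q:=Q_{\phi\phi}=D_{\phi\phi}-2S_{\phi\omega}$ does not depend on $x$.

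Call a time *wide* if $\sqrt A\ge4\pi$, and *narrow* otherwise. Statements about derivatives are understood almost everywhere.

**Lemma 3.** At wide times, the $(y,v)$ block of $D$ is positive semidefinite, and
$$
D_{yy}D_{vv}\ge(V-gS_{y\phi})^2,\qquad D_{yy}\ge\sqrt V\,|S_{y\phi}|, \tag{9}
$$
$$
D_{yy}\,q\ge\tfrac14VA^2,\qquad D_{vv}\,q\ge\big(gA+\tfrac12\sqrt\lambda\,|S_{\phi\omega}|\big)^2. \tag{10}
$$

*Proof.* Let $Q(\vartheta,x)$ denote $Q$ evaluated at $x$ with its angle replaced by $\vartheta$. We first show that
$$Q(\vartheta,x)\succeq0\quad\text{for all }\vartheta\in\mathbb R,\ x\in\tfrac12\mathcal E(S).$$
The vector $d=Se_\phi/A$ has angle component $1$ and satisfies $d^\top S^{-1}d=1/A$. Choose $s\in[0,2\pi)$ so that the angle of $x+sd$ equals $\vartheta$ modulo $2\pi$. Both $x+sd$ and $x+(s-2\pi)d$ lie in $\mathcal E(S)$, and $x$ is a convex combination of them. The claim follows because (8) is $2\pi$-periodic in $\phi$ and affine in $(v,w,\omega)$.

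Next, for any $Q^+,Q^-\succeq0$ and $i\ne j$,
$$
\frac{Q^+_{ii}+Q^-_{ii}}2\cdot\frac{Q^+_{jj}+Q^-_{jj}}2\ge\Big(\frac{Q^+_{ij}-Q^-_{ij}}2\Big)^2. \tag{11}
$$
This follows by reversing the sign of coordinate $j$ in $Q^-$ and averaging. We apply it to three pairs.

*The pair $Q(0,0)$, $Q(\pi,0)$.* Here $F_y=\pm e_v$ and $F_v=\mp ge_\phi$. The average of the two $(y,v)$ blocks is that of $D$, and (11) gives the first inequality in (9).

*The pair $Q(\pm\pi/2,x)$.* Here $F_y=\mp(e_w+ve_\phi)$, so
$$D_{yy}\ge2|S_{wy}+vS_{\phi y}|,\qquad D_{yy}\,q\ge(S_{w\phi}+vA)^2.$$
Both values $v=\pm\sqrt V/2$ are available. This gives the second inequality in (9) and the first in (10).

*The pair $Q(0,x)$, $Q(\pi,-x)$.* The two vectors $F_v$ are opposite, so
$$D_{vv}\,q\ge(\omega S_{w\phi}+wS_{\omega\phi}-gA)^2.$$
The point $x=\pm\frac12\sqrt\lambda\,e_w$, with the appropriate sign, gives the last inequality. ∎

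If (2) held on all of $\mathbb R^6$, then $v$ would be unrestricted in the second pair, which is impossible. Some localization is therefore necessary to apply [1] to this model.

### B. Lower Bounds

At narrow times, $\mu\ge\mu_0:=\nu/(4\pi)^2$, and (4) at $x=0$ gives
$$
\dot Y\ge\mu Y-2\sqrt{YV},\qquad\dot V\ge\mu V-8\pi g\sqrt V. \tag{12}
$$
At wide times, Lemma 3 gives $\dot Y\ge\mu Y$ and $\dot V\ge\mu V$. Set $\beta_0=16\pi g/\mu_0$ and $b_0=4\beta_0/\mu_0$. Then at times of either kind,
$$
\sqrt V>\beta_0\ \Longrightarrow\ \dot V\ge\mu V/2, \tag{13}
$$
$$
\sqrt V\le\beta_0\ \text{ and }\ \sqrt Y>b_0\ \Longrightarrow\ \dot Y\ge\mu Y/2. \tag{14}
$$
By (13), a tube whose velocity width exceeds $\beta_0$ never recovers. The next lemma quantifies its later growth.

**Lemma 4.** Let $T$ be sufficiently large, and suppose that $\sqrt V>\beta_0$ at some time $t\le T/2$. Then the width $R$ of the certificate is at least $cT^{5/4}$. If the shape is fixed, then $R\ge cT^{5/2}$.

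*Proof.* On $[T/2,T]$ we have $\dot V\ge\mu V/2\ge\nu/2$. Hence
$$\beta:=\sqrt{V(3T/4)}\ge\sqrt{\nu T/8}.$$
Split $I=[3T/4,T]$ into its narrow times $\mathcal N$ and its wide times $\mathcal W$. In Steps 1 and 2 we may assume $R\le T^{5/4}$.

*Step 1: $|\mathcal N|\le C\log T$.* Suppose $|\mathcal N|>1$. Define
$$\tau(t)=|\mathcal N\cap[t,T]|,\qquad\eta=e_y+\tau e_v,\qquad H=\sqrt{\eta^\top S\eta},$$
and choose $t_1\in I$ with $\tau(t_1)=1$.

At wide times in $[t_1,T]$, we have $\dot\eta=0$, and Lemma 3 gives $\dot H\ge0$. At narrow times, $\dot\eta=-e_v$ and $J(0)^\top\eta=e_v-g\tau e_\phi$, so (4) gives
$$\tfrac d{dt}H^2\ge-2g\tau\,e_\phi^\top S\eta\ge-8\pi gH.$$
Thus $H(t_1)\le H(T)+4\pi g\le R+4\pi g$. The triangle inequality then gives $\sqrt{V(t_1)}\le2R+4\pi g$.

On the other hand, (13) gives $V(t_1)\ge\beta_0^2e^{\mu_0(|\mathcal N|-1)/2}$. Comparing the two bounds proves the claim.

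*Step 2: growth at wide times.* If $|S_{y\phi}|\ge V/(2g)$, then (9) gives $\dot Y\ge V^{3/2}/(2g)$. Otherwise it gives $\dot Y\dot V\ge V^2/4$. In both cases,
$$\frac{\sqrt V}{\dot Y}\le\frac{2g}V+\frac{4\dot V}{V^{3/2}}.$$
Since $V$ increases on $I$,
$$\int_{\mathcal W}\frac{\sqrt V}{\dot Y}\,dt\le\frac{gT}{2\beta^2}+\frac8\beta\le\frac{C\sqrt T}\beta.$$
By Step 1, $|\mathcal W|\ge T/8$. The Cauchy–Schwarz inequality therefore yields
$$\int_{\mathcal W}\frac{\dot Y}{\sqrt V}\,dt\ge c\beta T^{3/2}.$$

Integration by parts, using $0\le Y\le R^2$ and the monotonicity of $V$, gives $\int_I\dot Y/\sqrt V\,dt\le R^2/\beta$. On $\mathcal N$, (12) gives $\dot Y/\sqrt V\ge-2R$. Consequently,
$$c\beta T^{3/2}\le R^2/\beta+2R|\mathcal N|.$$
The left side is at least $cT^2$, while the last term is $O(T^{5/4}\log T)$. Hence $R^2\ge c\beta^2T^{3/2}\ge cT^{5/2}$.

*Step 3: fixed shape.* Now $\dot S=\rho S$ for a scalar function $\rho$, and (13) gives $\rho\ge\mu/2$ on $[T/2,T]$. In particular $\dot Y\ge\nu/2$ there, so $Y\ge1$ on $I$.

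At wide times $\rho\ge\mu$, and so $\lambda\ge\nu/\rho$. Moreover,
$$D_{yy}\le\rho Y,\qquad D_{vv}\le\rho V,\qquad q\le\rho A+2|S_{\phi\omega}|.$$
Multiplying the two inequalities in (10) and taking square roots gives
$$
\rho\sqrt Y\ge\frac A2\cdot\frac{gA+\frac12\sqrt\lambda|S_{\phi\omega}|}{\rho A+2|S_{\phi\omega}|}\ge\frac\lambda2\min\Big\{\frac g\rho,\frac{\sqrt\lambda}4\Big\}.
$$
If $\rho\le1$, the right side is at least $c\rho^{-3/2}$, so $\rho\ge cY^{-1/5}$. The same conclusion holds on $I$ if $\rho>1$ or if the time is narrow, because then $\rho\ge\min\{1,\mu_0/2\}$. Thus $\dot Y\ge cY^{4/5}$ on $I$, and $Y(T)\ge cT^5$. ∎

### C. Matching Constructions

**Lemma 5.** For every $\nu>0$ and all sufficiently large $T$, there is a smooth $0$-certificate $\bar S$ on $[0,T]$ with $\int_0^T\nu/\lambda(\bar S)\,dt\le1$ and width at most $CT^{5/4}$. There is also one of fixed shape with the same integral bound and width at most $CT^{5/2}$.

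*Proof.* Put $L=4\nu T$. For a symmetric matrix $P$ with positive diagonal, call $|P_{ij}|/\sqrt{P_{ii}P_{jj}}$, $i\ne j$, its *normalized entries*. The matrix is positive definite if these sum to less than $1$ in each row. In both constructions, entries not listed are zero, apart from those fixed by symmetry.

*Fixed shape.* Take $\bar S_t=e^{t/T}\hat S$, where
$$
\hat S_{ww}=\hat S_{\phi\phi}=-\hat S_{\phi\omega}=L,\qquad\hat S_{\omega\omega}=2L,
$$
$$
\hat S_{vv}=V:=C_1T^3,\qquad\hat S_{yy}=\hat S_{zz}=Y:=C_2T^2V.
$$
For large $T$ we have $\lambda(\hat S)\ge L/4$, which gives the integral bound.

After division by $e^{t/T}$, the block in Lemma 2 has diagonal $(Y/T,\,Y/T,\,V/T,\,2L+L/T)$ in the order $(y,z,v,\phi)$. On the tube, $|v|\le\sqrt{eV}$ and $|w|\le\sqrt{eL}$. By (8), the $yz$ entry vanishes and the others are bounded as follows.

| Entries | Magnitude | Normalized |
|---|---|---|
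| $yv,\ zv$ | $\le V$ | $\le C_2^{-1/2}$ |
| $y\phi,\ z\phi$ | $\le CL\sqrt V$ | $\le CC_2^{-1/2}$ |
| $v\phi$ | $\le CL^{3/2}$ | $\le CC_1^{-1/2}$ |

Lemma 2 applies once $C_1$ and $C_2$ are large.

*Time-varying shape.* We choose $\bar S_{y\phi}$ so that $V-g\bar S_{y\phi}$ in (9) stays bounded. We also contract the roll angle in brief pulses, during which the tube is very thin in $w$. This suppresses the Coriolis term $w\omega$ that drove Step 3.

Given $\epsilon\in(0,1)$, choose smooth $1$-periodic functions $\chi\ge0$ and $0\le\zeta\le1$ such that:

- $\chi$ has mean $1$;
- $\zeta=1$ on the support of $\chi$;
- the support of $\zeta$ has measure at most $\epsilon$ per period.

Both are evaluated at $\Omega t$, where $\Omega T$ is an integer. Let $\Lambda=8L^{3/2}/g$ and set
$$
\begin{aligned}
\bar S_{yy}&=\Lambda(T+t),&\bar S_{vv}&=V:=L+\frac1T\int_0^t(1+\chi(\Omega s))\,ds,\\
\bar S_{y\phi}&=L/g,&\bar S_{\phi\phi}&=A:=L+\Omega\int_0^t(1-\chi(\Omega s))\,ds,\\
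\bar S_{\phi\omega}&=-\Omega\chi,&\bar S_{ww}&=L(1-\zeta)+\Omega^{-2}\zeta,\\
\bar S_{\omega\omega}&=\Gamma,&\bar S_{zz}&=\Gamma(1+t).
\end{aligned}
$$
Given $T$, we will choose $\Omega$ large, then $\epsilon$ small, then $\Gamma$ large.

We have $0\le V-L\le2$ and $|A-L|\le1$. On the tube, $k:=v\sin\phi+w\cos\phi$ satisfies $|k|\le2\sqrt L$. Also $|w|\Omega\chi\le\chi$, because $|w|\le1/\Omega$ wherever $\chi>0$. By (8), the $(y,v,\phi)$ block in Lemma 2 is
$$
\begin{pmatrix}
\Lambda+2kL/g&(L-V)\cos\phi&kA\\
(L-V)\cos\phi&(1+\chi)/T&w\Omega\chi+gA\cos\phi\\
kA&w\Omega\chi+gA\cos\phi&\Omega(1+\chi)
\end{pmatrix}.
$$
Its first diagonal entry is at least $\Lambda/2$. The normalized $yv$ entry is at most $2\sqrt{2T/\Lambda}=O(T^{-1/4})$. For fixed $T$, the other two normalized entries are $O(\Omega^{-1/2})$, uniformly in $\epsilon$. The block is therefore uniformly positive definite for large $T$ and then large $\Omega$.

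In the full unactuated block, the $zz$ entry is $\Gamma$. All its other entries are bounded independently of $\Gamma$, since $\bar S_{wj}=0$ for $j\ne w$ removes every occurrence of $\omega$. So the full block is positive definite for large $\Gamma$.

It remains to examine $\bar S$ itself. Its only nonzero normalized entries are the $y\phi$ entry, which is $O(T^{-3/4})$, and the $\phi\omega$ entry, which tends to $0$ as $\Gamma\to\infty$. Hence $\bar S\succ0$ and $\lambda(\bar S)\ge\bar S_{ww}/2$. With $\epsilon\le1/(4\nu T\Omega^2)$,
$$\int_0^T\frac\nu{\lambda(\bar S)}\,dt\le2\nu\Big(\frac TL+\epsilon T\Omega^2\Big)\le1.$$
Lemma 2 applies, and the squared width is $2\Lambda T=128\,\nu^{3/2}T^{5/2}/g$. ∎

### D. Proof of Theorem 2

All upper bounds in parts 2 and 3 follow from Lemmas 5 and 1.

Fix a class $*$ and suppose that $R^*(\nu,T_0)>b_0$ for some $T_0$. Then every certificate in this class with horizon $T\ge4T_0$ has $\sqrt Y>b_0$ at some time $t_0\le T_0$. There are two cases.

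- If $\sqrt V\le\beta_0$ throughout $[t_0,T/2]$, then $\mu\ge\nu/\beta_0^2$ there. By (14), $Y(T/2)\ge b_0^2e^{cT}$.
- Otherwise, Lemma 4 applies.

So for each $\nu$, either $R^*(\nu,T)\le b_0(\nu)$ for all $T$, or $R^*(\nu,T)\ge cT^{p_*}$ for all large $T$. Let $\nu_*$ be the supremum of the values of the first kind. Clearly $\nu_{\rm c}\le\nu_{\rm tv}$.

To see that $\nu_{\rm c}>0$, note that the linearization at hover is controllable. Choose a stabilizing linear feedback and $\hat S\succ0$ with $J(0)\hat S+\hat SJ(0)^\top\prec0$. A small multiple of $\hat S$ then satisfies (4) for all sufficiently small $\nu$.

To see that $\nu_{\rm tv}\le\kappa g$, average the $vv$ entry of (4) at $x$ and $-x$. The Coriolis terms cancel, leaving
$$\dot V\ge\mu V-2g\cos\phi\,S_{v\phi}\qquad\text{for all }|\phi|\le\sqrt A.$$
The calculation in (6) gives $\dot V\ge\nu-\kappa g$. For $\nu>\kappa g$, Lemma 4 thus applies to every certificate with large $T$.

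Parts 1 and 2 now follow from monotonicity in $\nu$. The bound in part 1 can be taken to be $b_0(\nu_*)$.

For the lower bound in part 3, Lemma 1 places inside the tube a $(\nu/2)$-certificate of the same class with $\int_0^T\mu\,dt\le\log2$. Since $\mu\ge\nu/(2V)$, the inequality $\sqrt V\le\beta_0(\nu/2)$ can hold only for a bounded total time. Lemma 4 completes the proof. ∎

The lower bounds also apply to [1, Theorem 3] for any fixed $\sigma,\delta,\Delta t>0$, because its effective $\nu$ grows like $\log T$ and eventually exceeds $g$. They apply as well to the enclosing disc used in the case study of [1], whose radius is at least the lateral width.

## V. Case Study

Take $g=9.81$, $n=6$ and the level $\delta=10^{-4}$ used in [1]. Then $\nu\ge24.4\sigma^2$, while $\kappa g<2.70$. For $\sigma\ge1/3$, no choice of feedback, metric and rate keeps even the single-time bound of [1] bounded during prolonged hover. For any smaller $\sigma>0$, the same happens once $\delta\le e^{-1.35/\sigma^2}$. These statements concern long horizons and do not contradict the $2.5$ s maneuver reported in [1].

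We now compare the certificates with what the aircraft can achieve. The controller below is a saturated thrust-direction design in the spirit of [12], [13], analyzed by Kushner's stopping argument [14].

**Theorem 3.** Consider (1) with the drift (7) and $X_0=0$. Let $T\ge1$, $0<\delta\le1/2$, $\ell=\log(T/\delta)$ and $p=(y,z)$.

1. There are $\sigma_0,C>0$ and a smooth static feedback with $u_1\in[g/2,3g/2]$, all depending only on $g$, such that for every diffusion term with $\sigma\le\sigma_0$,
$$\mathbb P\big(\|p_t\|\le C\ell^2,\ \forall t\le T\big)\ge1-\delta.$$
2. Suppose that independent noises of intensity $\sigma>0$ act on $v$ and $w$ only. For each $a>0$ there are $c,\ell_0>0$, depending only on $a$ and $\sigma$, with the following property. If $T\ge\ell\ge\ell_0$, every causal controller with $|u_1|\le a$ satisfies
$$\mathbb P\big(|y_t|\le c\ell^2,\ \forall t\le T\big)<1-\delta.$$

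*Proof.* Let $\mathsf R_\phi$ be the rotation by $\phi$, $s=\mathsf R_\phi(v,w)^\top$ and $\mathsf n(\phi)=(-\sin\phi,\cos\phi)^\top$. Without noise,
$$\dot p=s,\qquad\dot s=u_1\mathsf n(\phi)-g\mathsf n(0).$$

*Part 1.* Write $\langle x\rangle=\sqrt{1+\|x\|^2}$. For parameters $k,K\ge1$, define
$$
\varrho=\sqrt{k^4+k^2\|s\|^2+\|p\|^2},\qquad\xi=s+p/\varrho.
$$
Define $u_1>0$ and $\phi_d\in(-\pi/2,\pi/2)$ by
$$u_1\mathsf n(\phi_d)=g\mathsf n(0)-\frac g2\frac\xi{\langle\xi\rangle},$$
and put
$$\tilde\phi=\phi-\phi_d,\qquad\tilde\omega=\tilde\phi+\omega/K,\qquad u_2=-K^2\tilde\phi-2K\omega.$$
This feedback preserves hover and has the stated thrust range. Dots below denote derivatives along the noise-free closed loop.

We have $\|\dot s\|\le5g/2$. The vector $p/\varrho$ consists of two components of the normalization of $(k^2,ks,p)$, so
$$\Big\|\frac d{dt}\frac p\varrho\Big\|\le\frac{k\|\dot s\|+\|s\|}\varrho\le\frac Ck.$$
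Thus $\dot\xi$ and $\dot\phi_d$ are bounded independently of $k$ and $K$. The attitude errors obey
$$\dot{\tilde\phi}=K(\tilde\omega-\tilde\phi)-\dot\phi_d,\qquad\dot{\tilde\omega}=-K\tilde\omega-\dot\phi_d.$$
Let $N=\sqrt{1/64+\|\xi\|^2}$ and $U=\sqrt{K^{-2}+\tilde\phi^2+\tilde\omega^2}$. Since $N\ge1/4$ implies $\|\xi\|\ge1/5$, we obtain, with $c_0=g/52$,
$$
\dot N\le-c_0\mathbf 1_{\{N\ge1/4\}}+\tfrac{3g}2U+\frac Ck,\qquad\dot U\le-\frac K2U+C.
$$
Choose $k$ and $\gamma>0$ with $C/k+\gamma C\le c_0/2$, and then $K\ge\max\{6g/\gamma,16c_0\}$. The function $G=N+\gamma U$ satisfies
$$\dot G\le-c_0\mathbf 1_{\{N\ge1/4\}}-\frac K4\gamma U+\frac{c_0}2.$$
Hence $\dot G\le-c_0/2$ whenever $G\ge1/2$.

The function $G$ has bounded first and second derivatives on $\mathbb R^6$. Indeed, this holds for $\mathsf R_\phi^\top\xi=(v,w)^\top+\mathsf R_\phi^\top p/\varrho$. It therefore holds for $N$, $\xi/\langle\xi\rangle$, $\phi_d$ and $U$.

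Take a smooth nondecreasing $\varphi$ that vanishes on $[0,1/2]$ and satisfies $\varphi(G)=2G^2/c_0$ for $G\ge3/4$. The function $H=\langle p\rangle+\varphi(G)$ has compact sublevel sets, and
$$\dot H\le G-\frac{\|p\|^2}{\langle p\rangle\varrho}+\varphi'(G)\dot G.$$
If $G\ge3/4$, then $\dot H\le-G$. If $G\le3/4$, then $s$ is bounded, so $\dot H\le-1/8$ for large $\|p\|$. Thus $\dot H\le-c(1+G)$ outside a compact set. In addition,
$$\|\nabla H\|+\|\nabla^2H\|\le C(1+G),\qquad1+G\le C\sqrt H.$$

Let $\mathcal L$ be the generator. Outside that compact set, Itô's formula gives
$$
\mathcal Le^{\sqrt H}\le\frac{(1+G)e^{\sqrt H}}{2\sqrt H}\,(-c+C\sigma^2).
$$
For $\sigma\le\sigma_0$, it follows that $\mathcal Le^{\sqrt H}\le C$ everywhere. Stopping when $e^{\sqrt H}$ reaches a level $b$ rules out explosion and gives
$$\mathbb P\Big(\sup_{t\le T}e^{\sqrt{H(X_t)}}\ge b\Big)\le\frac{C(1+T)}b.$$
Take $b=C(1+T)/\delta$ and use $\|p\|\le H$.

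*Part 2.* By Lévy's characterization, $ds_1=-u_1\sin\phi\,dt+\sigma\,d\widetilde W_t$ for a scalar Brownian motion $\widetilde W$. Also $\dot y=s_1$. On consecutive blocks $[t_j,t_j+2\tau]$, integration against the tent function of height $\tau$ gives
$$
|y_{t_j+2\tau}-2y_{t_j+\tau}+y_{t_j}|\ge\sigma\sqrt{2\tau^3/3}\,|Z_j|-a\tau^2,
$$
where the $Z_j$ are independent standard normal variables.

Put $\tau=\gamma\ell$, with $\gamma\le1/2$ so small that $\sigma\gamma^{3/2}/\sqrt6>a\gamma^2$. A single block with $|Z_j|\ge\sqrt\ell/2$ then forces $\sup_t|y_t|>c\ell^2$.

There are at least $T/(2\ell)$ blocks. For large $\ell$, each has this property with probability at least $e^{-\ell/2}$. Since $T=\delta e^\ell$, some block has it with probability at least
$$1-\exp\big(-\delta e^{\ell/2}/(2\ell)\big)\ge1-e^{-2\delta}>\delta.\qquad∎$$

For small noise, the polynomial growth in Theorem 2 is thus a limitation of the certificate. Part 2 shows that, under bounded thrust, no other method can give a $\sqrt{\log(T/\delta)}$ tube for all horizons and confidence levels either.

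## VI. Conclusion

We optimized the tubes of [1] around an equilibrium over all feedbacks, rates and time-varying state-independent metrics. For the planar class (5), the confidence ceiling has an explicit formula. For the hovering PVTOL above its ceiling, time variation lowers the certified lateral width from order $T^{5/2}$ to order $T^{5/4}$, although a polylogarithmic tube is achievable for small noise. The exponents are proved for the coordinates (7), and the matching certificates use unrestricted gains. We have not determined the exact PVTOL thresholds, the behavior at the thresholds, or the corresponding limits along rotating nominal trajectories.

## References

[1] Z. Liu, L. Ma, H. Yu, and Y. Chen, "Concentration of stochastic system trajectories with time-varying contraction conditions," arXiv:2604.01403, 2026.

[2] Q.-C. Pham, N. Tabareau, and J.-J. Slotine, "A contraction theory approach to stochastic incremental stability," *IEEE Trans. Autom. Control*, vol. 54, no. 4, 2009.

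[3] S. Jafarpour, Z. Liu, and Y. Chen, "Probabilistic reachability analysis of stochastic control systems," *IEEE Trans. Autom. Control*, vol. 70, no. 11, 2025.

[4] Z. Liu, S. Jafarpour, and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," *IEEE Trans. Autom. Control*, 2026.

[5] L. Ma, Z. Liu, G. Chou, and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361, 2026.

[6] R. Mazouz, L. Laurenti, and M. Lahijanian, "Time-varying reach-avoid control certificates for stochastic systems," arXiv:2603.25816, 2026.

[7] S. Singh, A. Majumdar, J.-J. Slotine, and M. Pavone, "Robust online motion planning via contraction theory and convex optimization," in *Proc. ICRA*, 2017.

[8] D. Sun, S. Jha, and C. Fan, "Learning certified control using contraction metric," in *Proc. Conference on Robot Learning*, PMLR, 2021.

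[9] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[10] J. Abedor, K. Nagpal, and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[11] A. Majumdar and R. Tedrake, "Funnel libraries for real-time robust feedback motion planning," *Int. J. Robotics Research*, vol. 36, 2017.

[12] A. R. Teel, "A nonlinear small gain theorem for the analysis of control systems with saturation," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[13] M.-D. Hua, T. Hamel, P. Morin, and C. Samson, "A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[14] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.
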